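# Harmonic Scaling: Towards Optimal Long Skip Connections in UNet via the Gelfand Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The UNet of a diffusion model is often stabilized by shrinking its long skip connections (LSCs), either uniformly or along an exponential curve. These schedules are justified by an upper bound on the amplification of input perturbations, which cannot tell which schedule is best. We answer this question for wide ReLU UNets at initialization. First, we compute the local Lipschitz constant exactly, for every depth and every schedule. For deep networks, its square is the reciprocal of the critical parameter of the Gelfand equation of combustion theory, with the squared skip coefficients as the fuel. Next, we compare schedules at equal signal size. In normalized units, the squared amplification tends to $e$ without skips, to $2.2767\ldots$ for the standard UNet, and to $2$ for slow exponential decay. With $N$ skips, the optimum is $1+4/\log N+O(\log^{-2}N)$. To this accuracy it is attained by the harmonic schedule $\kappa_j\approx j^{-1}\sqrt{\log(N/j)}$, whose profile every optimal schedule must share. Finally, power-law schedules have a phase transition at exponent $9/8$, which corresponds to the Joseph–Lundgren transition in dimension ten.

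## 1 Introduction

Diffusion models [2] generate data by applying one denoising network many times. This network is commonly a UNet, whose $N$ long skip connections carry encoder features to the matching decoder blocks. Huang, Zhou, Yan and Lin [1] studied the effect of multiplying the $j$-th LSC by a coefficient $\kappa_j$. They bounded the amplification of a small input perturbation by $\sum_j\kappa_jM_0^j+c_0$, with $M_0>1$. This led them to the constant scaling method (CS), $\kappa_j=\kappa^{j-1}$, which outperformed the uniform choices $1$ and $1/\sqrt2$ in their experiments.

**Motivation.** The exponential shape of CS is tailored to an upper bound, and the true amplification may prefer another shape. Moreover, any network becomes insensitive when it is multiplied by a small number, at the price of equally small outputs and gradients. We therefore ask: *among all schedules that transmit the same amount of signal, which one amplifies perturbations least?* Estimates up to constant factors cannot decide this, because all schedules turn out to lie within a constant factor of each other. An exact solution is needed.

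**Contribution.** Our first contribution is that solution. Theorem 3.2 gives the infinite-width limit of the local Lipschitz constant as an explicit min–max, together with the singular value law of the Jacobian. Theorem 3.3 shows that, for deep networks, this min–max is governed by the largest $\lambda$ for which
$$-u''=\lambda\,\kappa(t)^2e^{u},\qquad u(0)=0,$$
has a bounded solution. Uniform, exponential and power-law schedules correspond to the classical Gelfand problem in a slab, a disc and a higher-dimensional ball.

Our second contribution is the solution of the design problem. Theorem 4.1 gives a lower bound for every schedule at every depth. Theorem 4.2 shows that harmonic scaling (HS) matches this bound, including its second-order term, and determines the profile of all schedules that do so. No exponential schedule has this profile. Section 5 evaluates the usual schedules in closed form and locates the phase transition.

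## 2 Preliminaries and other related works

**Diffusion model (DM).** The network receives $\mathbf x_t=\sqrt{\bar\alpha_t}\,\mathbf x_0+\sqrt{1-\bar\alpha_t}\,\epsilon_t$ and predicts the noise $\epsilon_t$. We use only that this input, written $x\in\mathbb R^m$, is nonzero and independent of the initial weights.

**UNet-alike network.** As in [1], $\mathbf{UNet}=f_0$, where
$$f_{j-1}(x)=b_j\big(\kappa_j\,a_j(x)+f_j(a_j(x))\big)\quad(1\le j\le N),\qquad f_N=\kappa_{N+1}\,a_{N+1}. \tag{1}$$
Each of the $2N+1$ blocks has the form $W_l\,\phi(W_{l-1}\cdots\phi(W_1x))$, with ReLU $\phi$, $l\ge2$ and $m\times m$ matrices. A *schedule* consists of $\kappa_1,\dots,\kappa_N\ge0$ and $\kappa_{N+1}>0$, with $N\ge1$. The coefficient $\kappa_{N+1}$ of the middle block equals one in [1].

All weights are independent centered Gaussians. Their variance is $2/m$ in $W_1,\dots,W_{l-1}$ and $1/m$ in $W_l$, so that a block preserves norms on average.

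**Notation.** The path through the $j$-th LSC crosses $d_j=2j$ blocks, and the path through the middle block crosses $d_{N+1}=2N+1$. Put $d_0=0$ and
$$\gamma=2l-1,\qquad n_j=2+\gamma d_j,\qquad Q(z)=(1+z)(1+2z)^{l-1},\qquad P_j=Q^{\,d_j-d_{j-1}}.$$
Unmarked sums run over $1\le j\le N+1$. We write $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

In [1], the matrix $W_l$ also has variance $2/m$. By homogeneity, that network is ours with $\kappa_j$ replaced by $2^{d_j/2}\kappa_j$. Our theorems cover it after this substitution, with $l/2$ in place of $(l+1)/2$ in Lemma 3.1.

**Other related works.** Free probability has been used to compute Jacobian spectra for plain networks [3], residual networks [5, 6] and hyper-connections [7]. Yang [8] justifies the underlying freeness for general architectures. These works concern limiting spectral distributions, which alone do not control an operator norm or a finite perturbation. The constant $e$ at the spectral edge of a long plain product is known [3, 4]. Global Lipschitz constants of plain random networks are estimated in [9].

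The Jacobian of (1) obeys a non-Hermitian relative of the matrix Kesten recursion [10] and of the free perpetuity [11]. Those works treat a recursion whose coefficients have the same law at every step. Our min–max is in the tradition of the norm formulas of Akemann–Ostrand [12] and Lehner [13]. We are not aware of an earlier link between such norms and the Gelfand equation [16, 17], or of an optimal LSC schedule.

## 3 Exact Stability Analysis on UNet

We consider the three measures of stability used in [1]: forward propagation, backward propagation and robustness. Limits in $m$ are taken with $N$, $l$ and the schedule fixed. All proofs are in the Appendix.

### 3.1 Size of Forward and Backward Propagation

We begin with a standard mean-field computation, which fixes the units for comparing schedules.

**Lemma 3.1.** *As $m\to\infty$, in probability,*
$$\frac{\|f_0(x)\|^2}{\|x\|^2}\to F:=\sum_j\kappa_j^2,\qquad \frac1m\sum_{k=1}^m\frac{\|\nabla_{\mathbf W}f_0(x)_k\|^2}{\|x\|^2}\to G:=\frac{l+1}2\sum_jd_j\kappa_j^2,$$
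*where $\mathbf W$ collects all weights.*

We combine the two limits into the *signal size*
$$E=\sum_jn_j\kappa_j^2=2F+\frac{2\gamma}{l+1}\,G .$$
For every deep schedule in Sections 4.2 and 5 we have $F/E\to0$. There, fixing $E$ amounts to fixing the size of the parameter gradients.

### 3.2 Robustness on Noisy Input

For $y\in[0,\infty)^{N+1}$, define
$$z_j=y_j+\dots+y_{N+1},\qquad \Omega_j(y)=(1+z_1)^2\prod_{i\le j}P_i(z_i).$$

**Theorem 3.2.** *Let $\varepsilon_m>0$ tend to zero arbitrarily slowly. The Lipschitz constant of $\mathbf{UNet}$ on the ball of radius $\varepsilon_m\|x\|$ around $x$ converges in probability to $\sqrt\Lambda$, where*
$$\Lambda=\inf_{y\ge0}\ \max_{j:\,\kappa_j>0}\ \frac{\kappa_j^2\,\Omega_j(y)}{y_j(1+y_j)}. \tag{2}$$
*So does the operator norm of the Jacobian at $x$. The squared singular values of this Jacobian have a limit law whose moments $M_k$ satisfy $\sum_{k\ge1}M_k\lambda^k=\sum_jy_j(\lambda)$. Here the $y_j(\lambda)$ are the unique power series without constant term that solve*
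$$y_j(1+y_j)=\lambda\,\kappa_j^2\,\Omega_j(y),\qquad 1\le j\le N+1. \tag{3}$$

Thus $\sqrt\Lambda$ is the best possible constant in the robustness bound of [1, Theorem 3.4] for a wide network at initialization. The perturbation may be chosen with full knowledge of the weights, and it may switch many ReLUs.

### 3.3 Deep UNet and the Gelfand Equation

Let $\mu$ be a finite measure on $(0,\infty)$ with finite first moment. Its *Gelfand problem* is
$$-u''=\lambda e^u\mu\ \text{ on }(0,\infty),\qquad u(0)=0,\qquad u\text{ bounded and continuous}. \tag{4}$$
Let $\lambda^*(\mu)$ be the supremum of the $\lambda>0$ for which (4) has a solution, and put $\Gamma(\mu)=1/\lambda^*(\mu)$. In combustion theory, $u$ is a steady temperature, $\mu$ is the fuel distribution, and $\lambda^*$ is the ignition threshold.

**Theorem 3.3.** *For every $N$, $l$ and schedule, the measure $\mu_\kappa=\sum_j\kappa_j^2\delta_{n_j}$ satisfies*
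$$\Lambda\le\Gamma(\mu_\kappa)\le\big(1+\sqrt{F/E}\big)^3\Lambda .$$

The ratio $E/F$ is the mean of $n_j$ under the weights $\kappa_j^2$. Hence $\Lambda\sim\Gamma(\mu_\kappa)$ whenever the mean path length tends to infinity. No regularity of the schedule is required.

## 4 Theory-inspired Scaling for Long Skip Connections

Multiplying all $N+1$ coefficients by $c$ multiplies both $\Lambda$ and $E$ by $c^2$. Minimizing the amplification at a given signal size is therefore the same as minimizing
$$R(\kappa)=\Lambda/E .$$

### 4.1 Limits of Any Scaling Method

**Theorem 4.1.** *For every $N$, $l$ and schedule,*
$$1+\frac4{4+H_N}\le R(\kappa)\le e .$$

The upper bound is approached by a deep network with no skips (Theorem 5.1). So, asymptotically, adding LSCs never increases the amplification at equal signal size. We now show that the lower bound is sharp too.

### 4.2 Harmonic Scaling Method

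Up to a common factor, define
$$\textbf{HS:}\qquad \kappa_j^2=\frac{H_{N+1}-H_j}{j(j+1)}\quad(1\le j\le N),\qquad \kappa_{N+1}^2=\frac1{N+1}. \tag{5}$$
Away from the two ends, $\kappa_j\approx j^{-1}\sqrt{\log(N/j)}$. The schedule has no shape parameter and does not depend on $l$.

**Theorem 4.2.** *As $N\to\infty$, both $R(\mathrm{HS})$ and $\inf_\kappa R(\kappa)$ equal*
$$1+\frac4{\log N}+O\Big(\frac1{\log^2N}\Big).$$
*Conversely, every sequence of schedules with $R\le1+(4+o(1))/\log N$ satisfies*
$$\frac1E\sum_{j>N^s}n_j\kappa_j^2\to(1-s)^2\qquad\text{for all }0<s<1. \tag{6}$$

By (6), an optimal network must spread its signal over all scales of depth, in a prescribed way. CS cannot do this, however $\kappa\in(0,1]$ is tuned to $N$. All but a vanishing share of its signal lies on the middle path and on levels $j=N^{o(1)}\min\{N,1/(1-\kappa)\}$.

## 5 Comparison of Scaling Methods

**Uniform and exponential scaling.** For $\theta\in\mathbb R$, let
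$$C_\theta=\inf_{s>|\theta|}\frac{\cosh s-(\theta/s)\sinh s}{\sqrt{s^2-\theta^2}},\qquad\text{so that}\qquad C_0=\min_{s>0}\frac{\cosh s}s=1.5088\ldots$$

**Theorem 5.1.** *Let $\kappa_{N+1}=1$ and $N\to\infty$. The following asymptotics hold.*

| Schedule for $j\le N$ | $\Lambda\sim$ | $\lim R$ |
|---|---|---|
| No skips, or CS with fixed $\kappa<1$ | $2e\gamma N$ | $e$ |
| Reversed CS, $\kappa_j=\kappa^{N-j+1}$, fixed $\kappa<1$ | $2e\gamma N/(1-\kappa^2)$ | $e$ |
| Uniform, $\kappa_j=c>0$ | $c^2C_0^2\,\gamma N^2$ | $C_0^2=2.2767\ldots$ |
| CS with $\kappa=e^{-\theta/N}$ | $C_\theta^2\,\gamma N^2$ | $C_\theta^2\big/\int_0^12te^{-2\theta t}dt$ |
| CS with $N^{-1}\ll1-\kappa\ll N^{-1/2}$ | $\gamma/(1-\kappa)^2$ | $2$ |

In particular, the standard UNet amplifies the worst small perturbation by about $1.5089\sqrt{2l-1}\,N$. Scaling all skips by $1/\sqrt2$ leaves the limit of $R$ unchanged. With a fixed $\kappa<1$, the unscaled middle path eventually determines the robustness of CS.

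**Power-law scaling.** The following family lies between exponential and harmonic decay.

**Theorem 5.2.** *Let $\beta>1$ and $\kappa_j=(1+(j-1)/w)^{-\beta}$ for $1\le j\le N+1$, where $w\to\infty$ and $N/w\to\infty$. Then $R$ converges to a limit $R_\beta$, and*
$$R_\beta=2\beta-1\quad\text{if }\beta\le\tfrac98,\qquad\qquad R_\beta<2\beta-1\quad\text{if }\beta>\tfrac98 .$$

So $R_\beta$ is not analytic at $9/8$. The limiting fuel density is $(1+t)^{-2\beta}$. With $d=2+1/(\beta-1)$, the substitution $1+t=r^{2-d}$ turns (4) into the radial Gelfand problem in the unit ball of dimension $d$. The exponent $9/8$ corresponds to $d=10$, the critical dimension of Joseph and Lundgren [17].

## 6 Discussion

**Relationship between HS and CS.** Both methods give smaller coefficients to deeper skips, and Theorem 5.1 supports this choice of direction in [1]. However, most of the reduction in amplification under CS comes with a matching reduction in signal size. The part due to the shape of the schedule is measured by $R$, and there harmonic decay is better than exponential decay.

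**Limitations.** Our results concern the architecture (1) at initialization, with the width sent to infinity before the depth. They are local in the input. We ran no experiments and make no claim about training speed or sample quality. The optimum is also approached slowly. For $N\le10$, Theorem 4.1 shows that any two schedules with equal $E$ have amplifications within a factor $1.32$.

**Conclusion.** The local robustness of a wide random UNet can be computed exactly, and at large depth it is an ignition threshold. This identifies harmonic scaling as the asymptotically optimal way to distribute a given signal over long skip connections.

# Appendix

Appendix A.1 states the two external tools and proves two preparatory lemmas. The remaining subsections prove the results in their order of appearance.

## A The proofs of the Theorems and Lemma

### A.1 Preliminaries

Suppose the squared singular values of a sequence of $m\times m$ matrices $X$ have a deterministic, compactly supported limit law with moments $M_k$, where $M_1>0$. Define the power series
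$$\psi_X(\lambda)=\sum_{k\ge1}M_k\lambda^k,\qquad S_X(z)=\frac{1+z}z\,\psi_X^{-1}(z).$$
Let $\alpha_X$ be the compositional inverse of $z(1+z)S_X(z)$, and put $\alpha_0=0$. Then $\alpha_X(s^2)$ is the free cumulant series of the symmetrized singular value law, and
$$\psi_X(\lambda)=\alpha_X\big(\lambda(1+\psi_X(\lambda))^2\big). \tag{7}$$
A random matrix is *bi-invariant* if its law is unchanged by left and right multiplication by orthogonal matrices.

**Proposition A.1** ([18, 19, 20]). *Let $X,Y$ be independent sequences as above, with norms bounded in probability, and let $Y$ be bi-invariant. Then $XY$, $YX$ and $X+Y$ have limit laws, and*
$$S_{XY}=S_{YX}=S_XS_Y,\qquad \alpha_{X+Y}=\alpha_X+\alpha_Y .$$
*In particular, first moments multiply under products and add under sums.*

A family of matrices *converges strongly* if the normalized trace and the norm of every $*$-polynomial in it converge to those of a limit family in a C\*-algebra with a faithful trace.

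**Proposition A.2** ([21, Section 4.2]). *If a finite family of deterministic matrices converges strongly, then this family together with finitely many independent normalized GOE matrices converges strongly almost surely.*

A *mask* is a diagonal matrix with entries in $\{0,1\}$. A *pattern* $\mathbf D$ assigns a mask to each of the $K=(2N+1)(l-1)$ ReLU layers. Let $J(\mathbf W,\mathbf D)$ be the matrix of the linear network obtained by replacing each ReLU with its mask. We condition on $x$ throughout. The next lemma adapts the sign symmetrization of Hanin and Nica [15].

**Lemma A.3.** *The network weights $\widetilde{\mathbf W}$ can be coupled with a pair $(\mathbf W,\mathbf D)$ so that:*

1. *$\mathbf W$ has the law of the weights, $\mathbf D$ is a uniform random pattern, and the two are independent.*
2. *$J(\widetilde{\mathbf W},\mathbf D')=J(\mathbf W,\mathbf D')$ for every pattern $\mathbf D'$.*
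3. *With probability at least $1-K2^{-m}$, no preactivation at $x$ vanishes and $\mathbf D$ is the activation pattern at $x$.*

*Proof.* For each block, draw independent uniform diagonal sign matrices $\Xi_1,\dots,\Xi_{l-1}$. Put $\Xi_0=\Xi_l=I$ and $\widetilde W_p=\Xi_pW_p\Xi_{p-1}$. These weights have the correct law. Signs commute with masks and cancel in pairs, which gives item 2.

Evaluate the network at $x$ layer by layer. In a block with input $u_0$, define $v_p=W_pu_{p-1}$ and $u_p=D_pv_p$. Here $(D_p)_{ii}=1$ exactly when $(\Xi_p)_{ii}=\operatorname{sgn}(v_p)_i$, with $\operatorname{sgn}0=1$. By induction, the actual preactivation is $\Xi_pv_p$ and the actual activation is $\Xi_pu_p$. The vector $v_p$ depends only on $\mathbf W$ and on earlier signs. Given these, $D_p$ is uniform, which proves item 1.

Finally, fix $\mathbf D$ with no zero mask. Each coordinate of each $v_p$ is a polynomial in $\mathbf W$. This polynomial is positive when the first matrix has all rows equal to $x^{\mathsf T}$ and all other weights equal one. It is therefore almost surely nonzero, which proves item 3. ∎

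Call $y\ge0$ *$\lambda$-admissible* if $\lambda\kappa_j^2\Omega_j(y)\le y_j(1+y_j)$ for all $j$. By (2), $1/\Lambda$ is the supremum of the $\lambda$ that have an admissible $y$.

**Lemma A.4.** *Let $\mathbf D$ be a deterministic sequence of patterns whose masks have rank $(\frac12+o(1))m$, and let $J=J(\mathbf W,\mathbf D)$. Then $J$ has the limit law stated in Theorem 3.2, whose support has right endpoint $\Lambda$. Also $\|J\|^2\to\Lambda$ in probability. For $0<\lambda<1/\Lambda$, the series $y_j(\lambda)$ converge to a nonnegative solution of (3).*

*Proof.* **The limit law.** A Gaussian matrix with entry variance $s/m$ has $S$-transform $1/(s(1+z))$. A mask of relative rank $\frac12$ has $S$-transform $2(1+z)/(1+2z)$. Hence a masked block, which is bi-invariant, has $S$-transform $1/Q$. Also $\alpha_{\kappa I}(w)=g(\kappa^2w)$, where $g(w)(1+g(w))=w$ and $g(0)=0$.

Let $J_j$ be the matrix of the masked $f_j$. Put $J_{N+1}=0$ and $Y_j=\kappa_jI+J_j$. By (1) and Proposition A.1,
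$$S_{J_{j-1}}=S_{Y_j}/P_j,\qquad \alpha_{Y_j}(w)=\alpha_{J_j}(w)+g(\kappa_j^2w).$$
Starting from $w_0=\lambda(1+\psi_J(\lambda))^2$, define the power series
$$z_j=\alpha_{J_{j-1}}(w_{j-1}),\qquad w_j=w_{j-1}P_j(z_j).$$
By (7), $z_1=\psi_J$. The identity for $S$ gives $w_j=z_j(1+z_j)S_{Y_j}(z_j)$, that is, $z_j=\alpha_{Y_j}(w_j)$. The identity for $\alpha$ then gives $y_j:=z_j-z_{j+1}=g(\kappa_j^2w_j)$, with $z_{N+2}=0$. Since $w_j=\lambda\Omega_j(y)$, this is (3). Written as $y_j=\lambda\kappa_j^2\Omega_j/(1+y_j)$, the system determines all coefficients recursively.

**The endpoint.** We change variables to make all coefficients nonnegative. The new variables are modeled on first-return series for walks on free products [14]. Put $p_j=y_j/(1+z_1)$ and $\sigma=\sum_jp_j$, so that $\psi_J=\sigma/(1-\sigma)$. Then (3) becomes $p=\lambda\Psi(p)$, where
$$\Psi_j(p)=\frac{\kappa_j^2}{1-\sum_{i\ne j}p_i}\ \prod_{i\le j}P_i\Big(\frac{p_i+\dots+p_{N+1}}{1-\sigma}\Big).$$
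Each $\Psi_j$ is a power series with nonnegative coefficients that converges for $p\ge0$, $\sigma<1$. The series $p(\lambda)$ is thus the coefficientwise increasing limit of the iterates of $\lambda\Psi$ started from $0$.

A $\lambda$-admissible vector corresponds to some $\bar p\ge0$ with $\sum_j\bar p_j<1$ and $\lambda\Psi(\bar p)\le\bar p$. At this $\lambda$, all iterates stay below $\bar p$. Hence $\sigma(\lambda)<1$, and $\psi_J(\lambda)$ converges.

Conversely, if $\psi_J=\sum_{k\ge1}\sigma^k$ converges at $\lambda>0$, then $\sigma(\lambda)<1$. So $p(\lambda)$ converges and gives a nonnegative solution of (3), which is admissible. The radius of convergence of $\psi_J$ is therefore $1/\Lambda$, and the endpoint is $\Lambda$.

**The norm.** Each mask stands between two Gaussian matrices, so permuting its entries does not change the law of $J$. We may thus assume that each of the $2^K$ joint values of the masks occurs at $(2^{-K}+o(1))m$ coordinates. Such masks with the prescribed ranks exist: start from an evenly distributed family and alter $o(m)$ entries.

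Each weight matrix is a multiple of the off-diagonal block of a $2m\times2m$ GOE matrix. So $J\oplus0$ is a fixed polynomial in independent GOE matrices, the $2\times2$ block matrix units, and the matrices $D\oplus D$. The deterministic matrices converge strongly, since they generate the fixed algebra $M_2(\mathbb C)\otimes\mathbb C^{2^K}$ and their traces converge to a faithful trace. By Proposition A.2, $\|J\|^2$ converges to the norm of the limit of $J^{\mathsf T}J$. By faithfulness, this norm is the endpoint $\Lambda$. ∎

Finally, put $c_j=n_j-n_{j-1}=P_j'(0)$. For $z\ge0$ we have $\log(1+z)\ge z/(1+z)$ and $\log(1+2z)\ge2z/(1+z)$. Hence
$$1+c_jz\le P_j(z),\qquad \frac{c_jz}{1+z}\le\log P_j(z)\le c_jz. \tag{8}$$
Let $U_y(t)=\sum_i\min(t,n_i)\,y_i$. Since $U_y(n_j)=2z_1+\sum_{i\le j}c_iz_i$, we obtain
$$\frac{U_y(n_j)}{1+z_1}\le\log\Omega_j(y)\le U_y(n_j). \tag{9}$$

### A.2 The proof of Lemma 3.1

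Work on the event in item 3 of Lemma A.3. Write $\tau(X)$ for the limit of $\|X\|_F^2/m$. Let $Y$ be the masked map from the input to some layer or to the output. Then $Y$ is either the identity, or is right-orthogonally invariant with norm bounded in probability. In both cases,
$$\|Yx\|^2/\|x\|^2\to\tau(Y)>0. \tag{10}$$
Proposition A.1 gives $\tau(J_{i-1})=T_i:=\sum_{j\ge i}\kappa_j^2$. Taking $Y=J_0$ proves the first limit.

Now let $W$ be a matrix with entry variance $s/m$ in a block at level $i\le N+1$. We can write $J=XWY+Z$, where $X,Y,Z$ do not involve $W$. The squared gradients with respect to $W$, summed over the outputs, equal $\|X\|_F^2\|Yx\|^2$. The signs of Lemma A.3 do not change this value. Since first moments multiply, $\tau(X)\,s\,\tau(Y)=T_i$.

A block has $l-1$ matrices with $s=2$ and one with $s=1$, so it contributes $\frac{l+1}2T_i$. Finally, $2\sum_{i\le N}T_i+T_{N+1}=\sum_jd_j\kappa_j^2$. ∎

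### A.3 The proof of Theorem 3.2

With probability tending to one, the network is linear near $x$ with matrix $J(\mathbf W,\mathbf D)$. Conditioning on $\mathbf D$ and applying Lemma A.4 proves the statements about the Jacobian. It also gives the lower bound for the Lipschitz constant. We prove the upper bound. Constants $C,c>0$ do not depend on $m$.

**Few neurons switch.** Let $\mathcal K$ be the convex set of weights on which every matrix has norm at most $3$. Then $\mathbb P(\mathbf W\in\mathcal K)\to1$, because $2\sqrt2<3$. On $\mathcal K$, each preactivation vector is a $C$-Lipschitz function of the input. So at any point of the ball, at most $C^2\varepsilon_mm$ of its coordinates have moved by more than $t_m=\sqrt{\varepsilon_m/m}\,\|x\|$.

Given $\mathbf D$ and the earlier weights, the coordinates of $v_p$ are independent centered Gaussians. By (10), their variance is of order $\|x\|^2/m$. The fraction of coordinates with absolute value at most $t_m$ therefore tends to zero in probability.

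Hence there is a deterministic $\delta_m\to0$ for which the following holds with probability tending to one. All masks of $\mathbf D$ have rank within $\delta_mm$ of $m/2$, and every activation pattern in the ball lies in the set $\mathcal N(\mathbf D)$ of patterns that differ from $\mathbf D$ in at most $\delta_mm$ entries. The network is continuous and piecewise linear, so its Lipschitz constant on the ball is then at most
$$\max_{\mathbf D'\in\mathcal N(\mathbf D)}\|J(\mathbf W,\mathbf D')\|.$$

**A union bound.** For a fixed $\mathbf D'$, the function $\|J(\cdot,\mathbf D')\|$ is $C$-Lipschitz on $\mathcal K$ in the Frobenius norm. Compose it with the Euclidean projection onto $\mathcal K$. By Gaussian concentration, the result exceeds its median by $t$ with probability at most $2e^{-ct^2m}$.

Lemma A.4 applies to every sequence of patterns with ranks within $2\delta_mm$ of $m/2$. The medians thus converge to $\sqrt\Lambda$ uniformly over such patterns. The set $\mathcal N(\mathbf D)$ has $e^{o(m)}$ elements and is independent of $\mathbf W$. A union bound, conditional on $\mathbf D$, completes the proof. ∎

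### A.4 The proof of Theorem 3.3

A bounded continuous concave function $u$ with $u(0)=0$ equals $\int\min(t,s)\,(-u'')(ds)$. Hence (4) is equivalent to
$$u(t)=\lambda\int\min(t,s)\,e^{u(s)}\mu(ds),\qquad u\text{ bounded}. \tag{11}$$
Call a bounded $v\ge0$ a *supersolution* if it satisfies (11) with "$\ge$". If a supersolution exists, monotone iteration from $0$ produces a solution.

Let $u$ solve (11) for $\mu_\kappa$, and put $y_j=\lambda\kappa_j^2e^{u(n_j)}$. Then $u=U_y$, and (9) shows that $y$ is $\lambda$-admissible. Thus $\Lambda\le\Gamma(\mu_\kappa)$.

Conversely, put $\eta=\sqrt{F/\Lambda}$ and $\lambda=1/((1+\eta)\Lambda)$. Let $y=y(\lambda)$ be the solution from Lemma A.4. Since $M_k\le F\Lambda^{k-1}$,
$$z_1=\psi_J(\lambda)\le\frac{\lambda F}{1-\lambda\Lambda}=\eta .$$
Set $v=U_y/(1+\eta)$. By (3) and (9),
$$\frac{y_j}{1+\eta}\ge\frac{y_j(1+y_j)}{(1+\eta)^2}\ge\frac\lambda{(1+\eta)^2}\,\kappa_j^2e^{v(n_j)}.$$
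So $v$ is a supersolution for the parameter $\lambda/(1+\eta)^2$, and $\Gamma(\mu_\kappa)\le(1+\eta)^3\Lambda$. Finally, $\eta\le\sqrt{F/E}$ by Theorem 4.1, which is proved independently below. ∎

### A.5 The proof of Theorem 4.1

For the upper bound, take $y_j=\kappa_j^2/E$. Then $U_y\le1$, so $\Omega_j\le e$ by (9). Now (2) gives $\Lambda\le eE$.

For the lower bound, let $y$ be $\lambda$-admissible. Put $\tilde z_j=z_j(1+z_j)$, $\tilde z_{N+2}=0$ and
$$h_j=\Omega_j^{-1/2},\qquad \Phi_j=\frac{1+n_j\tilde z_{j+1}}{\Omega_j}\qquad(1\le j\le N+1).$$
Also put $h_0=\Phi_0=1$ and $h_{N+2}=0$. Since $y_j(1+y_j)\le\tilde z_j-\tilde z_{j+1}$, admissibility gives
$$\lambda n_j\kappa_j^2\le\Phi_{j-1}-\Phi_j-\delta_j,\qquad\text{where}\quad \delta_j=\Phi_{j-1}-\frac{1+n_j\tilde z_j}{\Omega_j}. \tag{12}$$

**The first level.** We have $n_1=4l$ and $\Omega_1=\rho^2$, where
$$\rho=(1+z_1)^2(1+2z_1)^{l-1}\ge1+2lz_1+(4l-3)z_1^2\ge1+2l\tilde z_1 .$$
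The last step uses $l\ge2$. Hence $\delta_1\ge1-(2\rho-1)/\rho^2=(1-h_1)^2$.

**The other levels.** For $j\ge2$, write $P=P_j(z_j)=h_{j-1}^2/h_j^2$. Using $c_jz_j\le P-1$, we get
$$\Omega_j\delta_j=(P-1)(1+n_{j-1}\tilde z_j)-c_j\tilde z_j\ge(P-1)(n_{j-1}-1)z_j .$$
By (8), $z_j\ge(\log P)/c_j$. Also $(n_{j-1}-1)/c_j\ge j-1$. Therefore
$$\delta_j\ge(j-1)(h_{j-1}^2-h_j^2)\log\frac{h_{j-1}^2}{h_j^2}\ge4(j-1)(h_{j-1}-h_j)^2 .$$
The last step is the Cauchy–Schwarz inequality $\big(\int_b^at^{-1/2}dt\big)^2\le(a-b)\log(a/b)$.

**Summation.** For $1\le j\le N+2$, put $\Delta_j=h_{j-1}-h_j$, so that these numbers sum to one. Put $r_1=r_{N+2}=1$, and $r_j=1/(4(j-1))$ otherwise. The sum of the $r_j$ is $\mathcal R=2+H_N/4$. Summing (12) and using $\Phi_{N+1}=\Delta_{N+2}^2$ gives
$$1-\lambda E\ge\sum_{j=1}^{N+2}\frac{\Delta_j^2}{r_j}=\frac1{\mathcal R}+\sum_{j=1}^{N+2}\frac{(\Delta_j-r_j/\mathcal R)^2}{r_j}. \tag{13}$$
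Letting $\lambda\uparrow1/\Lambda$ yields $R\ge\mathcal R/(\mathcal R-1)=1+4/(4+H_N)$. ∎

### A.6 The proof of Theorem 4.2

**The value.** By Theorem 4.1, it suffices to bound $R(\mathrm{HS})$ from above. Put $L=H_{N+1}$ and $\ell_j=1+L-H_j$. Choose $z_j=1/(\gamma j\ell_j)$ for $1\le j\le N+1$. Since $(j+1)\ell_{j+1}-j\ell_j=\ell_j-1$, this corresponds to
$$y_j=\frac{\kappa_j^2}{\gamma\ell_j\ell_{j+1}}\quad(j\le N),\qquad y_{N+1}=\frac{\kappa_{N+1}^2}\gamma .$$
In particular, $\kappa_j^2/y_j\le\gamma\ell_j^2$ for every $j$.

Let $t_j=\gamma z_j$, so that $1+t_j=\ell_{j-1}/\ell_j$. By (8) and the inequality $t\le\log(1+t)+t^2/2$,
$$P_j(z_j)\le e^{2t_j}\le(\ell_{j-1}/\ell_j)^2e^{t_j^2}.$$
We have $\ell_j\ge L/2$ for $j\le\sqrt N$, and $\ell_j\ge1$ always. Hence $\sum_jt_j^2=O(L^{-2})$. The product in $\Omega_j$ telescopes, and (2) gives
$$\Lambda\le\gamma(L+1)^2\Big(1+\frac1{\gamma L}\Big)^2\big(1+O(L^{-2})\big)=\gamma L^2+(2+2\gamma)L+O(\gamma).$$
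On the other hand,
$$\sum_jd_j\kappa_j^2\ge2\sum_{2\le a\le b\le N+1}\frac1{ab}\ge(L-1)^2,\qquad F\ge\sum_{b=2}^{N+1}\frac1b\Big(1-\frac1b\Big)\ge L-2 .$$
So $E\ge\gamma L^2+(2-2\gamma)L-4$. It follows that $R(\mathrm{HS})\le1+4/L+O(L^{-2})$, where $L=\log N+O(1)$.

**The profile.** Suppose $R\le1+(4+o(1))/\log N$. Take $\lambda=(1-\log^{-2}N)/\Lambda$ and a $\lambda$-admissible $y$. Then $1-\lambda E\le(1+o(1))/\mathcal R$, so the last sum in (13) is $o(1/\mathcal R)$. By Cauchy–Schwarz, $\sum_{j=1}^{N+2}|\Delta_j-r_j/\mathcal R|\to0$. Therefore, uniformly for $1\le j\le N$,
$$h_j=1-\frac{\log j}{\log N}+o(1).$$
Let $k=\lfloor N^s\rfloor$ and $k'=\lfloor k/2\rfloor$. By (8) and the monotonicity of $z_j$,
$$1+(n_k-n_{k'})z_{k+1}\le\Omega_k/\Omega_{k'}\to1 .$$
Hence $n_kz_{k+1}\to0$ and $\Phi_k\to(1-s)^2$. Summing (12) over the two ranges gives
$$\lambda\sum_{j\le k}n_j\kappa_j^2\le1-\Phi_k,\qquad \lambda\sum_{j>k}n_j\kappa_j^2\le\Phi_k .$$
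The left sides add up to $\lambda E\to1$, which proves (6). ∎

### A.7 The proofs of Theorems 5.1 and 5.2

Write $T_\mu(t)=\mu((t,\infty))$ for the tail of $\mu$.

**Lemma A.5.**

1. *Multiplying the mass of $\mu$ by $a$ and dilating it by $b$ multiplies $\Gamma$ by $ab$.*
2. *$\Gamma(\mu)\le e\int s\,\mu(ds)$, with equality for a single atom.*
3. *If $T_\mu\le T_\nu$, then $\Gamma(\mu)\le\Gamma(\nu)$.*
4. *$\Gamma(\mu_1+\mu_2)\le\Gamma(\mu_1)+\Gamma(\mu_2)$.*
5. *If $T_{\mu_k}\to T_\mu$ uniformly, and all these tails lie below one integrable nonincreasing function, then $\Gamma(\mu_k)\to\Gamma(\mu)$.*

*Proof.* Item 1 is a change of variables in (11). For item 2, use the supersolution $v=1$. For $\mu=\delta_n$, equation (11) reduces to $u(n)=\lambda ne^{u(n)}$, which is solvable exactly when $\lambda n\le1/e$.

For item 3, a solution $u$ for $\nu$ is nondecreasing, and so is $s\mapsto\min(t,s)e^{u(s)}$. Hence $u$ is a supersolution for $\mu$.

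For item 4, let $u_i$ solve the problem for $(\mu_i,\lambda_i)$ and put $\varphi_i=e^{-u_i}/\lambda_i$. Then $\varphi_i''-\varphi_i'^2/\varphi_i=\mu_i$ as measures. By Cauchy–Schwarz, the sum $\varphi=\varphi_1+\varphi_2$ satisfies $\varphi''-\varphi'^2/\varphi\ge\mu_1+\mu_2$. So $v=\log(\varphi(0)/\varphi)$ is bounded, vanishes at zero, and satisfies $-v''\ge e^v(\mu_1+\mu_2)/\varphi(0)$. Thus $\Gamma(\mu_1+\mu_2)\le\varphi(0)=1/\lambda_1+1/\lambda_2$.

For item 5, the function $\omega_k(t)=\sup_{s\ge t}|T_{\mu_k}(s)-T_\mu(s)|$ is the tail of a measure. Items 2–4 give $|\Gamma(\mu_k)-\Gamma(\mu)|\le e\int_0^\infty\omega_k$. This tends to zero by dominated convergence. ∎

**Lemma A.6.** *Let $\kappa_j^2=q((j-1)/w)$ for $j\le N$, with $q$ positive and continuous. Suppose $w\to\infty$, $N/w\to T\in(0,\infty]$ and $N\kappa_{N+1}^2=o(w^2)$. If $T=\infty$, suppose also that $q$ is nonincreasing and $\int_0^\infty tq(t)\,dt<\infty$. Then*
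$$E\sim2\gamma w^2\int_0^Ttq(t)\,dt,\qquad \Lambda\sim2\gamma w^2\,\Gamma\big(q\mathbf 1_{(0,T)}\,dt\big).$$

*Proof.* Riemann sums give the formula for $E$ and show that $F/E\to0$. So $\Lambda\sim\Gamma(\mu_\kappa)$ by Theorem 3.3. By items 2–4 of Lemma A.5, deleting the last atom changes $\Gamma$ by $o(w^2)$. Divide the remaining masses by $w$ and their positions by $2\gamma w$. This leaves atoms of mass $q((j-1)/w)/w$ at the points $(j+1/\gamma)/w$.

The tails of these measures converge uniformly to that of $q\mathbf 1_{(0,T)}dt$, and they are uniformly bounded. They have a common compact support if $T<\infty$. If $T=\infty$, they are at most $\int_{t-3}^\infty q$ for $t\ge3$. Items 1 and 5 finish the proof. ∎

**Proof of Theorem 5.1.** In the first two rows, $F$ tends to a positive constant while $E\to\infty$. So $\Lambda\sim\Gamma(\mu_\kappa)\le eE$.

In the first row, $E\sim2\gamma N$, and $\mu_\kappa$ contains a unit atom at $n_{N+1}$. In the second row, $E\sim2\gamma N/(1-\kappa^2)$, and the levels $j\ge N-\sqrt N$ carry mass $1/(1-\kappa^2)-o(1)$. In both cases, comparison with a single atom through items 2 and 3 of Lemma A.5 gives $\Gamma(\mu_\kappa)\ge(e-o(1))E$.

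For the remaining rows we apply Lemma A.6. We use Liouville's classical general solution of $v''=-\lambda e^v$:
$$\lambda e^{v(t)}=2s^2\operatorname{sech}^2(st-b),\qquad s>0,\ b\in\mathbb R .$$

For the fourth row, take $w=N$, $T=1$ and $q(t)=e^{-2\theta t}$. Problem (4) says that $u$ is constant on $[1,\infty)$, and that $v=u-2\theta t$ solves Liouville's equation on $[0,1]$ with $v(0)=0$ and $v'(1)=-2\theta$. These boundary conditions read $\lambda=2s^2/\cosh^2b$ and $\tanh(s-b)=\theta/s$. Solutions thus correspond to $s>|\theta|$, with
$$\frac2\lambda=\frac{(\cosh s-(\theta/s)\sinh s)^2}{s^2-\theta^2}.$$
Hence $2\Gamma=C_\theta^2$. The third row is the case $\theta=0$, with $q$ multiplied by $c^2$.

For the last row, take $w=-1/\log\kappa$, $T=\infty$ and $q(t)=e^{-2t}$. The hypothesis says that $w\ll N\ll w^2$. Now $u=v+2t$ is bounded exactly when $s=1$. Then $\lambda=2/\cosh^2b$, so $\Gamma=\frac12$. Since $\int_0^\infty tq(t)\,dt=\frac14$, the row follows. ∎

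**Proof of Theorem 5.2.** Lemma A.6 applies with $q(t)=(1+t)^{-2\beta}$ and $T=\infty$. Put $a=2\beta-2$. Then $\int_0^\infty tq(t)\,dt=1/(a(a+1))$, and so
$$R_\beta=\frac{a(a+1)}{\lambda^*},\qquad \lambda^*=\lambda^*(q\,dt).$$
We must show that $\lambda^*=a$ for $a\le\frac14$, and that $\lambda^*>a$ otherwise. This is the dichotomy of [17]. We include the phase-plane argument because our dimension need not be an integer.

With $s=\log(1+t)$ and $\xi=u-as+\log(\lambda/a)$, problem (4) becomes
$$\xi''-\xi'+a(e^\xi-1)=0,\qquad \xi(s)+as\text{ bounded on }[0,\infty),\qquad \lambda=ae^{\xi(0)}. \tag{14}$$
A solution exists for small $\lambda$ by item 2 of Lemma A.5. The energy $\frac12\xi'^2+a(e^\xi-\xi)$ has compact sublevel sets and derivative $\xi'^2\ge0$. So the solution extends to all negative $s$. By LaSalle's invariance principle, $(\xi,\xi')\to(0,0)$ as $s\to-\infty$. Every translate of $\xi$ again satisfies the first two conditions in (14). Hence $\lambda^*\ge a\sup_se^{\xi(s)}\ge a$.

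If $a>\frac14$, the roots of $r^2-r+a$ are not real, and the origin is a spiral point. Then $\xi$ takes positive values, and $\lambda^*>a$.

If $a\le\frac14$, choose $r\in(0,\frac12]$ with $r(1-r)=a$. For any solution of (14), put $\zeta=\xi'-r\xi$. Since $u$ is nondecreasing and bounded, we have $\xi'\ge-a$ and $\xi\to-\infty$. So $\zeta$ is eventually positive. The inequality $e^\xi-1\ge\xi$ gives $\zeta'\le(1-r)\zeta$. Thus $\zeta e^{-(1-r)s}$ is nonincreasing, and $\zeta>0$ everywhere.

It follows that $\xi e^{-rs}$ is increasing. It is eventually negative, so $\xi(0)<0$. Every solution therefore has $\lambda<a$, and $\lambda^*=a$. ∎
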